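# An Elementary Proof of the Worst-Case Characterization in Robust Causal Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

When one mechanism of a causal model may change between domains, a cautious decision maker prepares for the change that makes prediction hardest. For a diagnostic model with three variables, Van Ommen showed that such a worst-case distribution exists, and characterized it by a vector of multipliers. His proof invokes four results of convex analysis. We give a short proof that uses no duality, separation or minimax theorem and no supergradients. The multipliers are chosen one at a time by comparing two slopes, and a single identity then yields the characterization. We also determine exactly when the characterization survives if some diagnoses have probability zero.

**Keywords:** domain adaptation, robust Bayes, generalized entropy, Lagrange multipliers, elementary proof

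## 1. Introduction

A predictor fitted in one environment is often put to work in another. *Causal domain adaptation* connects the two through a causal graph, which specifies the mechanisms that they share and those in which they may differ.

Suppose, for example, that a disease $X$ is to be diagnosed from a patient's medication $Y$ and a symptom $Z$ [7, 8]. Two hospitals may agree on the prevalence of the disease and on how the symptom arises, while prescribing in unrelated ways. Data from the first hospital then determine only a set of possible distributions for the second.

Van Ommen [8] treats this as a game in the sense of Grünwald and Dawid [4], in which an adversary selects the member of the set with the largest expected generalized entropy. His main theorem says that this maximum is attained and characterizes the maximizers. The proof, adapted from Van Ommen et al. [9], draws on Rockafellar [6] for attainment, existence of a Kuhn–Tucker vector, the Kuhn–Tucker conditions and the subdifferential sum rule (Theorem 27.3, Corollary 28.2.2, Theorem 28.3 and Theorem 23.8). It then uses homogeneity to translate the resulting supergradient into the desired conditions.

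Similar characterizations are known in rational inattention [1] and Bayesian persuasion [2]. The shortest earlier route to them that we know is that of Dworczak and Kolotilin [2], who follow Gale [3] in taking the multiplier to be a supergradient of the optimal value as a function of the prior. This leaves the main step to the theorem that supergradients exist. Indeed, if $Y$ and $Z$ are constant, Van Ommen's characterization says precisely that the entropy has a supergradient at the prior.

In this paper we prove the whole theorem, including that step, from the definition of concavity and the extreme value theorem. We release the adversary's constraints one at a time, so that each stage only requires a real number lying between two sets of real numbers. This device is classical: it is the one-dimensional extension step in the proof of the Hahn–Banach theorem, which goes back to Helly [5]. Our contribution is to apply it directly to the adversary's probability tables, where it makes the intermediate theory unnecessary.

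## 2. Problem Definition

The variables $X$, $Y$ and $Z$ take values in nonempty finite sets $\mathcal X=\{1,\dots,n\}$, $\mathcal Y$ and $\mathcal Z$. The marginal $p_x=P(x)$ and the mechanism $P(z\mid x,y)$ are given. The adversary chooses $P(y\mid x)$ freely, and $\mathcal P$ denotes the resulting set of distributions

$$P(x,y,z)=p_x\,P(y\mid x)\,P(z\mid x,y).$$

We take $p_x>0$ for all $x$. This convention is explicit in [9]. It is tacit in [8], where it is needed to apply [6, Corollary 28.2.2], and the theorem can fail without it. Proposition 2 below covers the remaining cases.

As in [8], we also allow unnormalized weights. A *table* is any $\mu\in\mathbf R_{\ge0}^{\mathcal X\times\mathcal Y}$, with rows indexed by $x$ and columns by $y$. We put $\mu(x,y,z):=\mu(x,y)P(z\mid x,y)$ and form marginals and conditionals as for distributions. Thus $\mathcal P$ is identified with the set of tables whose row sums are $\mu(x)=p_x$. We write $\Delta_{\mathcal X}$ for the set of distributions on $\mathcal X$, and $\lambda\cdot q$ for $\sum_x\lambda_xq(x)$.

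### 2.1. Loss Functions and Entropy

Let $L:\mathcal X\times\mathcal A\to[0,\infty]$ be a loss function on a nonempty action space $\mathcal A$, for instance $\mathcal A=\Delta_{\mathcal X}$. With $0\cdot\infty=0$, the *generalized entropy* [4] of $q\in\Delta_{\mathcal X}$ is

$$H_L(q):=\inf_{a\in\mathcal A}\sum_x q(x)L(x,a).$$

We assume throughout that $H_L$ is finite. The adversary maximizes over $\mathcal P$ the function

$$F(\mu):=\sum_{y,z:\ \mu(y,z)>0}\mu(y,z)\,H_L(\mu(\cdot\mid y,z))=\sum_{y,z}\ \inf_{a\in\mathcal A}\sum_x\mu(x,y,z)L(x,a). \tag{1}$$

The first expression shows that $F$ is finite on all tables. The second shows that it is concave, being a sum of infima of linear functions.

For $y\in\mathcal Y$ and $q\in\Delta_{\mathcal X}$, let $f_y(q)$ be the value of $F$ at the table that has $q$ in column $y$ and zeros elsewhere. Explicitly, with $P'(x,z\mid y):=q(x)P(z\mid x,y)$,

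$$f_y(q)=\sum_{z:\ P'(z\mid y)>0}P'(z\mid y)\,H_L(P'(\cdot\mid y,z)). \tag{2}$$

Grouping the terms of Equation (1) by $y$ gives

$$F(\mu)=\sum_{y:\ \mu(y)>0}\mu(y)\,f_y(\mu(\cdot\mid y)). \tag{3}$$

## 3. Results

The following is the main theorem of [8]. By Equation (2), its two conditions are Equations (6) and (7) of that paper. We prove it in Appendix A.

**Theorem 1 (Existence and characterization of $P^*$; Van Ommen [8])** *Let $H_L$ be finite and continuous. Then $F$ attains its maximum on $\mathcal P$. A distribution $P^*\in\mathcal P$ is a maximizer if and only if some $\lambda^*\in\mathbf R^{\mathcal X}$ satisfies*

*(i) $f_y(P^*(\cdot\mid y))=\lambda^*\cdot P^*(\cdot\mid y)$ for all $y\in\mathcal Y$ with $P^*(y)>0$;*

*(ii) $f_y(q)\le\lambda^*\cdot q$ for all $y\in\mathcal Y$ and $q\in\Delta_{\mathcal X}$.*

The proof can be read in terms of prices. Suppose the adversary may buy or sell mass in one row of the table. If buying and selling were both profitable at the same price, a mixture of the two trades would be profitable while leaving the row sum unchanged, contradicting optimality. So there is a price at which neither trade is profitable. We fix that price, leave the row open for trade, and move to the next row. Once all rows are open, the adversary may choose any table, and tables with a single nonzero column give condition (ii).

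Continuity is used only for the existence of a maximizer. Moreover, the construction depends on $P^*$ only through the value $F(P^*)$, so one vector $\lambda^*$ serves all maximizers.

As an illustration, take the example of [8]. Here $X$ and $Y$ take values in $\{1,2\}$, $p$ is uniform, and $Z$ is binary, with $P(Z=1\mid x,y)$ equal to $\frac12$ if $x=y$ and to $1$ otherwise. Brier loss has entropy $H_L(q)=2q(1)q(2)$. Writing $r=q(y)$, we obtain

$$f_y(q)=\frac{2r(1-r)}{2-r}=6-4\sqrt2-\frac{2\,(r-2+\sqrt2)^2}{2-r}.$$

Hence $\lambda^*_1=\lambda^*_2=6-4\sqrt2$ satisfies (ii). By symmetry, (i) holds if $P^*(Y=x\mid X=x)=2-\sqrt2$ for both $x$. This recovers [8, Table 2].

Finally, we consider what happens if $p$ has zeros. Let $Y$ and $Z$ be constant, let $p=(0,1)$, and use logarithmic loss, so that $f_y$ is the Shannon entropy. The only member of $\mathcal P$ is a maximizer, and (i) forces $\lambda^*_2=0$. Condition (ii) at $q=(\varepsilon,1-\varepsilon)$ then requires $\lambda^*_1\ge\log(1/\varepsilon)$ for all $\varepsilon\in(0,1)$, which is impossible.

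One can always delete outcomes of probability zero from $\mathcal X$, keeping $\mathcal A$, without changing the adversary's problem. If they are retained, our proof still applies in every case where the conclusion is true. The criterion is a form of Gale's bounded steepness condition [3], and is verified in Appendix B.

**Proposition 2 (Outcomes of probability zero)** *Let $H_L$ be finite and continuous, and allow $N:=\{x:p_x=0\}$ to be nonempty. The maximum $V$ of $F$ on $\mathcal P$ is still attained, and the conditions of Theorem 1 are still sufficient. They are necessary if and only if, for some $c\in\mathbf R$,*

$$F(\mu)\le V+c\sum_{x\in N}\mu(x)\quad\text{for all tables with }\mu(x)=p_x\text{ for every }x\notin N. \tag{4}$$

*In particular, they are necessary whenever $L$ is bounded.*

## 4. Conclusion

We gave a self-contained proof of the existence and characterization of worst-case distributions in the diagnostic model of [8]. Its main step is to mix a table that has too much mass in one row with a table that has too little. Both kinds of table are available because each constraint concerns a different row. In graphs with several mutable mechanisms, the constraints may interact and the feasible set need not be convex, so further ideas would be required there.

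## Appendix A. Proof of Theorem 1

**Existence.** Each term $\mu(y,z)H_L(\mu(\cdot\mid y,z))$ of Equation (1) is continuous where $\mu(y,z)>0$. It tends to zero as $\mu(y,z)\to0$, because $H_L$ is bounded on the compact set $\Delta_{\mathcal X}$. So $F$ is continuous, and attains its maximum on the nonempty compact set $\mathcal P$.

**Sufficiency.** For all $P\in\mathcal P$ and $\lambda^*\in\mathbf R^{\mathcal X}$, Equation (3) and the law of total probability give

$$\lambda^*\cdot p-F(P)=\sum_{y:\ P(y)>0}P(y)\,\Big[\lambda^*\cdot P(\cdot\mid y)-f_y(P(\cdot\mid y))\Big]. \tag{5}$$

Condition (ii) makes every bracket nonnegative, and condition (i) says that they all vanish for $P=P^*$. Together they give $F(P)\le\lambda^*\cdot p=F(P^*)$.

**Necessity.** Let $P^*$ be a maximizer and $V:=F(P^*)$. Let $M_k$ be the set of tables with $\mu(x)=p_x$ for all $x>k$, so that $M_0=\mathcal P$ and $M_n$ contains every table. We choose real numbers $\lambda_1,\dots,\lambda_n$ in turn so that, for $k=0,\dots,n$,

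$$G_k(\mu):=F(\mu)-V-\sum_{x\le k}\lambda_x\big(\mu(x)-p_x\big)\ \le\ 0\qquad\text{for all }\mu\in M_k. \tag{6}$$

For $k=0$, this is the optimality of $P^*$. Suppose it holds for $k-1$. Consider any $\mu,\nu\in M_k$ with row sums $\mu(k)=p_k+s$ and $\nu(k)=p_k-t$, where $s,t>0$. Tables of both kinds exist, since $p_k>0$. The mixture $(t\mu+s\nu)/(s+t)$ lies in $M_{k-1}$ and $G_{k-1}$ is concave, so $t\,G_{k-1}(\mu)+s\,G_{k-1}(\nu)\le0$. That is,

$$\frac{G_{k-1}(\mu)}{s}\ \le\ -\frac{G_{k-1}(\nu)}{t}.$$

The left side depends only on $\mu$ and the right side only on $\nu$. So the supremum $\lambda_k$ of the left sides is finite and does not exceed any right side. Therefore

$$G_k(\mu)=G_{k-1}(\mu)-\lambda_ks\le0,\qquad G_k(\nu)=G_{k-1}(\nu)+\lambda_kt\le0.$$

The remaining tables of $M_k$ lie in $M_{k-1}$, where $G_k=G_{k-1}\le0$. This completes the induction.

Now put $\lambda^*_x:=\lambda_x+V-\lambda\cdot p$. Applying Equation (6) with $k=n$ to the table that has $q\in\Delta_{\mathcal X}$ in column $y$ and zeros elsewhere gives

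$$f_y(q)\le V+\lambda\cdot(q-p)=\lambda^*\cdot q,$$

which is (ii). Since $\lambda^*\cdot p=V$, the left side of Equation (5) is zero for $P=P^*$. The brackets on the right are nonnegative and have positive weights, so they all vanish, which is (i). ■

## Appendix B. Proof of Proposition 2

The proofs of existence and sufficiency did not use positivity of $p$.

Suppose Equation (4) holds. Number the outcomes so that $N=\{1,\dots,m\}$, and set $\lambda_1=\dots=\lambda_m=c$. Then Equation (4) is Equation (6) for $k=m$, and the proof of necessity continues unchanged from there.

Conversely, suppose a maximizer $P^*$ and a vector $\lambda^*$ satisfy (i) and (ii). Then $\lambda^*\cdot p=V$ by Equation (5). Also, $F(\mu)\le\sum_x\lambda^*_x\mu(x)$ for every table, by Equation (3) and (ii). So Equation (4) holds with $c=\max_x\lambda^*_x$.

Finally, suppose $L\le c$, and let $\mu$ be as in Equation (4). Setting its rows in $N$ to zero gives a member of $\mathcal P$. By the second expression in Equation (1), this lowers $F$ by at most $c\sum_{x\in N}\mu(x)$, which proves Equation (4). ■
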